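# Thwarting Selfish Random Access without Overhearing: Stable Punishment and Recurrence of the Interference Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stations in a random access network can discourage a selfish peer by transmitting more aggressively, but a station that measures only its own throughput cannot tell punishment from cheating. We study when such punishment can be both effective and stable. Our model covers slotted Aloha on any interference graph and the single-cell 802.11 WLAN. It assumes saturated stations, exact per-stage measurements, and one selfish station that varies its transmission probability at will.

We give an algorithm with one state variable per station. On every finite strongly connected network, it converges from every state to any prescribed Pareto-optimal configuration with positive throughputs, and the total gain of a selfish station is bounded.

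We then consider one deterministic algorithm, continuous or monotone and common to all stations, that must work on a family of regular symmetric networks including the single cell. The optimum can be enforced if and only if random walk on the family is uniformly recurrent. In general, the return probability of the walk determines exactly which transmission probabilities can be enforced. Among monotone algorithms, the best error after $t$ stages has order $1/t$ on a fixed network, $t^{-1/2}$ on rings and $1/\log t$ on two-dimensional tori. On three-dimensional tori, slotted Aloha must give up about 47% of its throughput.

## I. Introduction

A station that raises its transmission probability gains throughput at the expense of its neighbors. A distributed remedy is to let the neighbors raise theirs in return. Banchs, Ortin, Garcia-Saavedra, Leith and Serrano [1] identified the difficulty with this remedy: a weak response leaves cheating profitable, while a strong one sets honest stations against each other indefinitely. Their GAS algorithm resolves the conflict in a single cell, where every station measures the throughput of every other. It is both globally stable and a subgame perfect equilibrium.

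This common view is lost in a larger network. A hidden terminal destroys packets without being heard, its victim may be unable to interfere with it in return, and any retaliation reaches bystanders who never saw the offense. The measurement that remains available is a station's own throughput. We ask whether deterrence and stability are still compatible with this information alone.

The answer depends on the geometry of the network. Stability forces an honest station to settle at an aggressiveness below the average of its neighbors. Punishment therefore diffuses away from the cheater, and the fraction that comes back is at most the probability that a random walk returns to its starting point. At the optimal configuration, deterrence needs all of it to come back. Our contributions make this picture precise.

- We propose the *Hold-And-Forgive* (HAF) algorithm, which uses no overhearing, identities or messages. On every finite strongly connected network, including those with one-way interference, it enforces any Pareto-optimal configuration with positive throughputs. The guarantee covers all time-varying strategies of a selfish station.
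- For slotted Aloha in the plane, with symmetric interference of bounded range and bounded station density, HAF enforces the proportionally fair configuration. Its parameters and guarantees do not depend on the size of the network.
- On families of regular symmetric networks that include the single cell, we find exactly which common transmission probabilities a common continuous or monotone algorithm can enforce. For slotted Aloha with $d$ interferers and return probability $p$, the condition is $\tau\ge 1/(1+dp)$.
- On these families we determine, up to a constant factor, the fastest convergence to the optimum that a monotone algorithm can combine with deterrence. HAF attains it.

Section II gives the model and reviews earlier work. Section III describes HAF. Section IV states its guarantees and the matching impossibility results, and Section V evaluates them on specific topologies. Section VI concludes. The longer proofs are in the Appendix.

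## II. Selfishness without Overhearing

### A. Random access model

A network has a finite or countable set $V$ of saturated stations. Station $i$ has a finite nonempty set $\mathcal N_i\not\ni i$ of interferers, with $d_i=|\mathcal N_i|$. The *interference graph* has an arc from $i$ to each $j\in\mathcal N_i$. The network is *symmetric* if every arc has a reverse arc, and *$d$-regular* if $d_i=d$ for all $i$. A *single cell* is a complete graph.

Station $i$ transmits in a slot with probability $\tau_i$. Its normalized throughput is

$$
r_i=\frac{\tau_iq_i}{1-\beta(1-\tau_i)q_i},\qquad q_i=\prod_{j\in\mathcal N_i}(1-\tau_j),\tag{1}
$$

where $\beta\in[0,1)$ is fixed. For $\beta=0$ this is slotted Aloha on an arbitrary graph. In a single cell it is the 802.11 model of [1], with $1-\beta$ equal to the duration of an empty slot divided by that of a transmission. We do not claim that (1) describes carrier sensing across partially overlapping cells.

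A station with $\tau_i>0$ can compute $q_i$ from its own throughput. We therefore take $q_i$ to be its observation.

### B. Game theoretic model

Play proceeds in stages $t=0,1,\dots$, and a station's payoff is its long-run average throughput. An *algorithm* consists of a state space $\Xi$, an output map $\tau(\cdot)$ and an update map $F$:

$$
\tau_i(t)=\tau(\xi_i(t)),\qquad \xi_i(t+1)=F(\xi_i(t),q_i(t)).\tag{2}
$$

An *honest* station runs its algorithm from an arbitrary initial state. A *selfish* station $s$ chooses any sequence $\tau_s(t)\in[0,1]$. Our guarantees hold for every such sequence, so they cover adaptive and randomized strategies with full knowledge of the network.

### C. Related work

The single-cell schemes of Čagalj et al. [2] and Konorski [3] preceded GAS [1], from which we take the joint requirement of global stability and equilibrium. Chen and Leneutre [4] studied tit-for-tat on contention windows. In multi-hop networks it reaches an equilibrium that need not be optimal.

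Two works use feedback close to ours. Phan, Park and van der Schaar [5] use acknowledgments in a single cell. They account for sampling noise and obtain near-optimal throughput, but with this feedback they deter only constant deviations. Su and van der Schaar [6] use $q_i$ to approach the Pareto frontier with stable dynamics. Their stations optimize against conjectured reactions, which does not protect against a station that exploits the actual ones.

Several ideas behind HAF come from game theory. Smale [7] sought payoff-based strategies that are both stable and in equilibrium, and Behrstock, Benaïm and Hirsch [8] extended them to prisoner's dilemmas on networks. Graduated punishments appear in Friedman and Samuelson [9], and contagious ones in Kandori [10]. Nava and Piccione [11] construct network equilibria that return to cooperation, in two-action games where each neighbor's action is observed. Benso [12] proves a network folk theorem using such observations together with messages. Heller and Mohlin [13] show, under random matching, that deterrence can force defections to multiply.

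To our knowledge, the link between stable enforcement and recurrence, the exact threshold and the optimal rates below are new.

## III. HAF Algorithm

### A. Algorithm objectives and scope

A protocol must usually serve many networks, so we consider a family $\mathcal G$ of them, possibly with a single member. Each network has a target $\tau_i^*\in(0,1)$, $i\in V$, with corresponding values $q_i^*$ and $r_i^*$. An algorithm *enforces* the target on $\mathcal G$ if it has the following two properties.

**Stability.** When all stations are honest,
$$
\operatorname{err}(t):=\sup|\tau_i(t)-\tau_i^*|\longrightarrow0,
$$
where the supremum is over networks in $\mathcal G$, stations and initial states.

**Deterrence.** For every network in $\mathcal G$, every selfish station $s$, every sequence $\tau_s(\cdot)$ and all initial states of the other stations, which are honest,
$$
\limsup_{H\to\infty}\frac1H\sum_{t<H}r_s(t)\le r_s^*.
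$$

As in the analysis of [1], throughputs are measured exactly and deviations are unilateral. Unlike [1], we let the selfish station alter only its transmission probability, that is, its contention window. Optimality always refers to comparison with other fixed configurations.

### B. Target configurations

Assign a weight $v_i\ge1$ to each station and let $D_i=\sum_{j\in\mathcal N_i}v_j$. Define the *level* of station $i$ and its *observed level* by

$$
x_i=\frac1{v_i}\log\frac{1-\tau_i^*}{1-\tau_i},\qquad w_i=\frac1{D_i}\log\frac{q_i^*}{q_i}.
$$

Both vanish at the target and may equal $+\infty$. By (1), $w=Px$, where $P$ is the stochastic matrix with $P_{ij}=v_j/D_i$ for $j\in\mathcal N_i$.

Equation (1) can be written as $1/r_i=\beta+(1/q_i-\beta)/\tau_i$. It follows that, for $\tau_i>0$, the difference $r_i-r_i^*$ has the sign of $\zeta_i(x_i)-w_i$, where

$$
\zeta_i(x)=\frac1{D_i}\log\bigl(1+\kappa_i(1-e^{-v_ix})\bigr),\qquad
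\kappa_i=\frac{(1-\tau_i^*)(1-\beta q_i^*)}{\tau_i^*}.\tag{3}
$$

Thus $\zeta_i(x)$ is the punishment that exactly cancels a deviation to level $x$. Its slope at zero is
$$
k_i=\kappa_iv_i/D_i .
$$
In each of the following three cases the optimal target has $k_i=1$ for all $i$.

**(T1) Pareto-optimal targets.** Take a finite strongly connected network and a Pareto-optimal configuration with positive throughputs. All $\tau_i^*$ then lie in $(0,1)$. Let $v$ be the Perron vector of the matrix $(\mathbf 1\{j\in\mathcal N_i\}/\kappa_i)$, scaled so that $\min_iv_i=1$, and let $\rho$ be its eigenvalue. Then $k_i=1/\rho$ for all $i$. If $\rho\ne1$, a small common level $x$ of suitable sign gives $\zeta_i(x)>x=w_i$ for all $i$, contradicting optimality. This spectral description of efficiency is due, in a general setting, to Elliott and Golub [14].

**(T2) Proportional fairness.** In a symmetric network with $\beta=0$, the proportionally fair configuration is $\tau_i^*=1/(d_i+1)$ [15]. With $v\equiv1$ we have $\kappa_i=D_i=d_i$.

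**(T3) Common targets.** In a $d$-regular symmetric network with common target $\tau$ and $v\equiv1$, every $k_i$ equals

$$
k(\tau)=\frac{(1-\tau)\bigl(1-\beta(1-\tau)^d\bigr)}{d\tau}
=\frac{1-\tau}{d}\Bigl(\frac{1-\beta}{\tau}+\beta\sum_{j<d}(1-\tau)^j\Bigr).\tag{4}
$$

This function decreases strictly from $\infty$ to $0$. The common throughput increases where $k>1$ and decreases where $k<1$. Its maximizer $\tau_{opt}$ therefore solves $k(\tau_{opt})=1$, which is the optimality equation of [1].

We call $(\tau_i^*,q_i^*,v_i,D_i)$ the *local parameters* of station $i$. A family is *uniform* if these take finitely many values and, for some $L$, every station lies on a directed cycle of length at most $L$. A single finite strongly connected network is uniform. So is any family of symmetric networks of bounded degree with target (T2), or with a fixed target (T3); in these cases $L=2$.

### C. Algorithm description

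A *forgiveness map* is a continuous nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(x)<x$ for $x>0$. The state of an HAF station is its level $x_i\in[0,1]$. It transmits with probability $1-(1-\tau_i^*)e^{-v_ix_i}$ and updates

$$
x_i(t+1)=\psi(\bar x_i(t)),\qquad \bar x_i(t)=\min\bigl\{1,\max\{x_i(t),w_i(t)\}\bigr\}.\tag{5}
$$

The station matches an increase in interference at once, but lowers its level only through $\psi$. A cheater therefore cannot clear its punishment by staying briefly silent.

The choice of $\psi$ depends on the Markov chain with transition matrix $P$, which is simple random walk when $v\equiv1$. Let $T\in\{2,3,\dots,\infty\}$ be its first return time to its starting point $s$. Define

$$
p=\lim_{M\to\infty}\ \inf_{G\in\mathcal G,\,s}\mathbb P_s(T\le M),\qquad
\Delta(t)=\sup_{G\in\mathcal G,\,s}\mathbb E_s\bigl[\min\{T/t,1\}\bigr]\quad(t\ge1).\tag{6}
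$$

We call $p$ the *return probability* of the family. The family is *uniformly recurrent* if $p=1$, or equivalently if $\Delta(t)\to0$.

A *profile* is a continuous function $b$ on $[1,\infty)$ that decreases strictly to zero, with $b(1)\ge1$ and $tb(t)$ nondecreasing. It defines a forgiveness map $\psi_b$ through $\psi_b(b(t))=b(t+1)$. For example, $b(t)=K/t$ gives

$$
\psi_b(x)=\frac{x}{1+x/K}.\tag{7}
$$

## IV. Algorithm Analysis

We first establish stability, then deterrence, and finally show that neither the range of targets nor the speed of HAF can be improved within the stated classes of algorithms.

### A. Stability analysis

**Theorem 1 (Global stability).** *If all stations run HAF with the same forgiveness map, then in every network and from every initial state*
$$
\|x(t)\|_\infty\le\psi^t(\|x(0)\|_\infty)\le\psi^t(1)\longrightarrow0 .
$$
*For $\psi=\psi_b$ we have $\|x(t)\|_\infty\le b(t)$ for $t\ge1$.*

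*Proof.* Each $w_i$ is an average of levels, so $\|x(t+1)\|_\infty\le\psi(\|x(t)\|_\infty)$. The iterates $\psi^t(1)$ decrease to a fixed point of $\psi$, which must be zero. Finally, $\psi_b^t(1)=b(b^{-1}(1)+t)\le b(t)$. ∎

As for GAS, the maximum norm is thus a strict Lyapunov function.

### B. Game theoretic analysis

**Theorem 2 (Enforcement).** *Let $\mathcal G$ be a uniform family with $k_i\le p$ for all stations.*

1. *There is a forgiveness map with which HAF enforces the target on $\mathcal G$.*
2. *There are constants $K_0$ and $C$, depending only on $\beta$, $L$ and the set of local parameters, with the following property. If a profile satisfies $b\ge K_0\Delta$, then HAF with $\psi_b$ has $\operatorname{err}(t)\le Cb(t)$. Moreover, for every selfish strategy, all initial states and all $H\ge1$,*
$$
\frac1H\sum_{t<H}r_s(t)\le r_s^*+Cb(H).\tag{8}
$$

*Proof.* See Appendix A.

**Corollary 1.** *With the forgiveness maps of Theorem 2, following HAF is a best response to HAF after every history, whatever a station believes about the states of the others.*

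*Proof.* From any states, following HAF yields the long-run throughput $r_s^*$ by Theorem 1. No strategy yields more, by Theorem 2. ∎

This is the form that subgame perfection takes when observations are private.

**Corollary 2 (Finite networks).** *On a finite strongly connected network, HAF with the map (7) and $K$ large enough enforces any given Pareto-optimal configuration with positive throughputs. The error is $O(1/t)$, and the total gain $\sum_{t<H}(r_s(t)-r_s^*)$ is bounded above uniformly over horizons, strategies and initial states.*

*Proof.* A finite irreducible chain has $p=1$ and $\Delta(t)\le\max_s\mathbb E_s[T]/t$. Apply Theorem 2 to (T1) with $K\ge K_0\max_s\mathbb E_s[T]$. ∎

Some connectivity is necessary, since a station on no directed cycle never feels any reaction to its behavior.

The parameters in Corollary 2 are computed in advance from the network. In the plane, knowledge of the whole network can be avoided.

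**Corollary 3 (Planar deployments).** *Let $\beta=0$. Consider all symmetric networks placed in the plane with at most $n_0$ stations in any unit square and no interference beyond distance one. For some $K=K(n_0)$, HAF with $b(t)=K/\log(t+2)$ enforces the proportionally fair target on this entire family.*

*Proof.* See Appendix B.

**Remark (bounded measurement errors).** Suppose that $w_i$ is measured with error at most $\nu$, and that each station adds $\nu$ to its measurement. The bound (8) is unchanged, because its proof allows $\bar x_i\in[0,1]$ to exceed the value in (5). With all stations honest, $\|x(t+1)\|_\infty\le\psi(\min\{1,\|x(t)\|_\infty+2\nu\})$. For the map (7) this gives $\limsup_t\|x(t)\|_\infty\le\sqrt{2K\nu}$.

### C. Optimality analysis

In this subsection $\mathcal G$ is a family of connected $d$-regular symmetric networks that contains the single cell with $d+1$ stations. Adding that cell to a family does not change $p$. All stations have the same target $\tau^*$ and run the same algorithm (2). We consider two classes of algorithms.

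- An algorithm is **continuous** if $\Xi$ is a nonempty compact convex subset of a Hausdorff locally convex space and both $F$ and $\tau(\cdot)$ are continuous. This includes saturated linear controllers of any order and controllers with infinite fading memory.
- An algorithm is **monotone** if it has a state $\xi^*$ with $\tau(\xi^*)=\tau^*$ and $F(\xi^*,q^*)=\xi^*$ such that, started from $\xi^*$, its output is nonincreasing in each past observation $q$. In words, more interference never makes it less aggressive. It may be discontinuous and have unbounded memory.

HAF belongs to both classes.

**Theorem 3 (Exact threshold).** *For such a family and $\tau^*\in(0,1)$, the following are equivalent:*

1. *some continuous algorithm enforces $\tau^*$ on $\mathcal G$;*
2. *some monotone algorithm enforces $\tau^*$ on $\mathcal G$;*
3. *$k(\tau^*)\le p$.*

*In particular, $\tau_{opt}$ can be enforced within either class if and only if $\mathcal G$ is uniformly recurrent. For slotted Aloha, condition 3 reads $\tau^*\ge1/(1+dp)$.*

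*Proof.* Condition 3 implies the other two by Theorem 2. The converses are proved in Appendices C and D.

**Theorem 4 (Optimal speed).** *Let such a family be uniformly recurrent. There are $c,C>0$, depending only on $d$ and $\beta$, such that every monotone algorithm enforcing $\tau_{opt}$ on $\mathcal G$ satisfies*
$$
\operatorname{err}(t)\ge c\,\Delta(t)\qquad\text{for all }t\ge1,
$$
*while HAF with a suitable profile enforces $\tau_{opt}$ with $\operatorname{err}(t)\le C\Delta(t)$.*

*Proof.* See Appendix D.

The initial states used in this lower bound arise naturally: they are reached when all stations suffer a long period of extra interference.

## V. Performance Evaluation

### A. Specific topologies

Table I evaluates Theorems 3 and 4 on five families, each with its single cell added.

**Table I.** Enforceable targets and convergence rates.

| Family | $p$ | Least enforceable $\tau^*$ ($\beta=0$) | Best monotone error at $\tau_{opt}$ |
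|---|---|---|---|
| One $d$-regular network with $n$ stations | $1$ | $\tau_{opt}$ | $\Theta(n/t)$ for large $t$ |
| All rings | $1$ | $\tau_{opt}$ | $\Theta(t^{-1/2})$ |
| All two-dimensional tori | $1$ | $\tau_{opt}$ | $\Theta(1/\log t)$ |
| All three-dimensional tori | $\approx0.3405$ | $\approx0.3286$ | not enforceable |
| All finite $d$-regular networks, $d\ge3$ | $1/(d-1)$ | $(d-1)/(2d-1)$ | not enforceable |

The first row follows from $\mathbb E_s[T]=n$. The networks in the other rows are covered by $\mathbb Z$, $\mathbb Z^2$, $\mathbb Z^3$ and the $d$-regular tree, respectively. A walk returns no later than its lift to the cover. Conversely, large tori and graphs of large girth [18] agree with their covers up to any prescribed radius. Hence $p$ and the order of $\Delta$ are those of the cover.

The entries now follow from classical facts [16], [17]. The tail $\mathbb P(T>t)$ has order $t^{-1/2}$ on $\mathbb Z$ and $1/\log t$ on $\mathbb Z^2$. The return probability is Pólya's constant $0.3405\ldots$ on $\mathbb Z^3$ and $1/(d-1)$ on the tree.

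On three-dimensional tori, the best enforceable Aloha throughput is about $0.0301$, against an optimum of about $0.0567$. If one algorithm must serve all $d$-regular networks, it is below $2^{-d}$, against an optimum of at least $1/(e(d+1))$. Each of these networks can be operated optimally by Corollary 2. The loss comes from requiring one algorithm for all sizes.

### B. The value of overhearing

The obstruction disappears if stations can measure their interferers separately.

**Proposition 1.** *Let $\mathcal G$ be a uniform family of symmetric networks with $k_i\le1$. Suppose that each station observes the level of each interferer and uses $\max_{j\in\mathcal N_i}x_j$ in place of $w_i$ in (5). With the map (7), for a constant $K$ depending only on $\beta$ and the local parameters, this rule enforces the target with error $O(1/t)$ and bounded total gain.*

*Proof.* See Appendix A.

## VI. Conclusions

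Deterrence and global stability do not require stations to monitor one another. In the model (1), a station's own throughput suffices to enforce any Pareto-optimal configuration with positive throughputs on a finite strongly connected network. The cost of this limited information appears with scale. On regular symmetric families, the return probability fixes what a common continuous or monotone algorithm can enforce, and the return time fixes how quickly a monotone one can recover.

Our impossibility results do not cover algorithms that randomize their updates, differ between stations, or are neither continuous nor monotone. Whether such algorithms can overcome transience remains open, as does the treatment of coalitions and of unbounded sampling noise.

## Appendix

We write $a\wedge b=\min\{a,b\}$ and $a^\pm=\max\{\pm a,0\}$.

### A. Proofs of Theorem 2 and Proposition 1

We first bound the gain in one stage and then sum over stages. Let $\hat x=x_s^+\wedge1$ be the clipped level of the selfish station. Its interferers are honest, so $w_s\in[0,1]$.

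**Lemma 1.** *In a uniform family with $k_s\le1$, there are $C_1,c_1>0$, depending only on $\beta$ and the set of local parameters, such that*
$$
r_s-r_s^*\le C_1(k_s\hat x-w_s)^+-c_1w_s^2.\tag{9}
$$

*Proof.* Drop the index $s$. Throughput increases with the station's own level, so we may assume $x\ge0$. For $\tau\in[\tau^*,1]$ and $w\in[0,1]$, the derivative
$$
\frac{\partial r}{\partial w}=-\frac{D\tau q}{(1-\beta(1-\tau)q)^2}
$$
lies in $[-A,-B]$ for some constants $A\ge B>0$.

By (3), $\zeta''<0$ on $[0,1]$ and $\zeta(\infty)<\kappa/D\le k\le1$. Hence $0\le\zeta(x)\le k\hat x-c\hat x^2$ for some $c\in(0,1]$. Put $\theta=k\hat x-w$. Since $r=r^*$ at $w=\zeta(x)$,
$$
r-r^*\le A\theta^+-B(c\hat x^2-\theta)^+\le(A+B)\theta^+-B(c\hat x^2+\theta^-).
$$
Finally, $w\le\hat x+\theta^-$ and $\theta^-\le1$ give $c\hat x^2+\theta^-\ge cw^2/2$. The constants can be chosen uniformly because the local parameters take finitely many values. ∎

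**Lemma 2.** *In the setting of Lemma 1, let $a_m=2^{-m}$. There is $\eta\in(0,1/3]$, depending only on $\beta$, $L$ and the set of local parameters, with the following property. Suppose that, for every $m\ge0$, integers $M_m\ge1$ and $W_m\ge2L$ satisfy*

$$
\psi(x)\ge(1-1/W_m)\,x\quad\text{for }0\le x\le a_m,\tag{10}
$$
$$
\mathbb P_s(T\le M_m)\ge k_s-\eta a_m,\qquad \mathbb E_s[T\wedge M_m]\le\eta a_mW_m.\tag{11}
$$

*Then, for every strategy of $s$, all initial states and every $H$,*
$$
\sum_{t<H}(r_s(t)-r_s^*)\le C_1\sum_{m\ge0}\min\{a_m^2W_m,\ a_mH\}.\tag{12}
$$

*Proof.* Say that stage $t$ has *scale* $m$ if $a_m/2<\hat x(t)\le a_m$. Stages with $\hat x=0$ contribute nothing to the first term of (9).

Fix $m$ and write $a,M,W$ for $a_m,M_m,W_m$. Cover the stages of scale $m$ by disjoint *windows* of $W$ consecutive stages, each starting at the first stage of scale $m$ not yet covered.

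*Step 1: an honest station rises little within a window.* For $i\ne s$, let
$$
u_i(t)=\bar x_i(t)\wedge a-x_i(t)\wedge a\ge0 .
$$
By monotonicity of $\psi$ and (10),
$$
x_i(t+1)\wedge a\ge\psi(\bar x_i(t)\wedge a)\ge\bar x_i(t)\wedge a-a/W.
$$
Thus $u_i(t)\le x_i(t+1)\wedge a-x_i(t)\wedge a+a/W$. Summing over a window gives
$$
\sum_tu_i(t)\le2a.\tag{13}
$$

*Step 2: a gain forces honest stations to rise.* Let $t$ have scale $m$ and put $f_i=x_i(t)\wedge a$. Then $f\ge0$, $f_s=\hat x(t)$ and $Pf\le w(t)\wedge a$. In particular, $(Pf-f)_i\le u_i(t)$ for $i\ne s$. For the chain $(S_n)$ started at $s$, telescoping gives
$$
\mathbb E_s[f(S_{T\wedge M})]=(Pf)_s+\sum_{n=1}^{M-1}\mathbb E_s\bigl[(Pf-f)(S_n);\,T>n\bigr].
$$
The left side is at least $\hat x(t)\,\mathbb P_s(T\le M)$. By (11),
$$
(k_s\hat x(t)-w_s(t))^+\le\eta a^2+\sum_{i\ne s}\pi_iu_i(t),\qquad
\pi_i=\sum_{n=1}^{M-1}\mathbb P_s(S_n=i,\,T>n).
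$$
The weights $\pi_i$ do not depend on $t$, and their sum is at most $\mathbb E_s[T\wedge M]\le\eta aW$. By (13), the stages of scale $m$ in one window therefore satisfy
$$
\sum_t(k_s\hat x(t)-w_s(t))^+\le3\eta a^2W.\tag{14}
$$

*Step 3: punishment lasts for half of each window.* Let $\alpha>0$ bound the nonzero entries of $P$ from below, and put $\sigma=\alpha^L$. Take a shortest directed cycle $s=i_0,i_1,\dots,i_h=s$, so that $h\le L$. Among its honest stations, only $i_{h-1}$ has $s$ as an interferer.

Let a window start at $t_0$, so that $x_s(t_0)>a/2$. Honest levels are nonnegative, so (5) and (10) give, by induction,
$$
x_{i_{h-n}}(t_0+n)\ge(1-1/W)^n\alpha^na/2,\qquad1\le n\le h-1.
$$
At later stages, $x_{i_1}(t+1)\ge\psi(x_{i_1}(t))$. Since $(1-1/W)^W\ge1/4$, we obtain
$$
w_s(t)\ge\sigma a/8\qquad\text{for }t_0+L\le t<t_0+W.
$$
This holds for at least $W/2$ stages, whatever $s$ does after $t_0$.

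*Step 4: summation.* By (14) and Step 3, the windows of all scales that lie inside $[0,H)$ contribute to $\sum_{t<H}(k_s\hat x-w_s)^+$ at most
$$
6\eta\sum_{t<H}\ \sum_{m:\,a_m\le8w_s(t)/\sigma}a_m^2\ \le\ \frac{512\eta}{\sigma^2}\sum_{t<H}w_s(t)^2 .
$$
With $\eta=\min\{1/3,\ c_1\sigma^2/(512C_1)\}$, the negative term of (9) absorbs this amount. Each scale has at most one further window that meets $[0,H)$. That window contributes at most $\min\{a_m^2W_m,a_mH\}$, which proves (12). ∎

*Proof of Theorem 2.* Both stability claims follow from Theorem 1 and $0\le\tau_i-\tau_i^*\le v_ix_i$.

For part 1, choose $M_m$ so that $\mathbb P_s(T\le M_m)\ge p-\eta a_m$ throughout the family. Choose nondecreasing integers $W_m\ge\max\{2L,M_m/(\eta a_m)\}$. Then (11) holds. The function
$$
\psi(x)=x-\sum_{m\ge0}\frac{a_{m+1}(x-a_{m+1})^+}{W_m}
$$
is a forgiveness map. It satisfies (10), because only terms of index at least $m$ are nonzero when $x\le a_m$. The right side of (12) is $o(H)$ by dominated convergence.

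For part 2, let $K_0=\max\{1/\eta,2L\}$ and $M_m=W_m=\lceil b^{-1}(a_m)\rceil$. Since $b(t)\ge K_0\Delta(t)\ge K_0/t$, we have $W_m\ge2L$. If $x=b(z)\le a_m$, then $z+1\ge W_m$ and $\psi_b(x)/x\ge z/(z+1)$, which gives (10). Condition (11) follows from
$$
\mathbb P_s(T>W_m)\le\frac{\mathbb E_s[T\wedge W_m]}{W_m}\le\Delta(W_m)\le\eta a_m .
$$
In (12), the terms with $a_m\le b(H)$ sum to at most $2Hb(H)$. For each remaining term, $z=b^{-1}(a_m)<H$, so $a_mW_m\le2zb(z)\le2Hb(H)$. These terms sum to at most $4Hb(H)$, and (8) follows. ∎

*Proof of Proposition 1.* The proof of Theorem 1 applies unchanged. For deterrence, define
$$
e(0)=0,\qquad z(t)=\max\{e(t),\hat x(t)\},\qquad e(t+1)=\psi(z(t)).
$$
By induction, every neighbor of $s$ has level at least $e(t)$, so $w_s(t)\ge e(t)$. For $K\ge1$ we have $z-\psi(z)=z\psi(z)/K\le2\psi(z)^2/K$. Hence
$$
(k_s\hat x(t)-w_s(t))^+\le z(t)-e(t)\le e(t+1)-e(t)+2e(t+1)^2/K .
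$$
With $K=\max\{1,2C_1/c_1\}$, summing (9) bounds the total gain by $3C_1$. ∎

### B. Proof of Corollary 3

For $\mu>0$, put $U_s(\mu)=\mathbb E_s[(1+\mu)^{1-T}]$, where $T=\infty$ contributes zero. Since $U_s(\mu)\le\mathbb P_s(T\le M)+(1+\mu)^{-M}$ for every $M$,
$$
\inf_{G\in\mathcal G,\,s}U_s(\mu)\le p.\tag{15}
$$
The next lemma is the standard Dirichlet principle for a killed walk (see [16]). We include its short proof.

**Lemma 3.** *In a symmetric network with $v\equiv1$, every finitely supported $Y$ with $Y_s=1$ satisfies*
$$
\frac1{d_s}\Bigl(\sum_{\{i,j\}}(Y_i-Y_j)^2+\mu\sum_{i\ne s}d_iY_i^2\Bigr)\ \ge\ 1-U_s(\mu)\ \ge\ \tfrac14\,\mathbb E_s[\mu T\wedge1],
$$
*where the first sum is over edges.*

*Proof.* The operator $Q=(1+\mu)I-P$ is self-adjoint and positive definite for the inner product $\langle f,g\rangle=\sum_id_if_ig_i$. The renewal identity gives
$$
\langle\mathbf 1_s,Q^{-1}\mathbf 1_s\rangle=d_s\sum_{n\ge0}(1+\mu)^{-n-1}(P^n)_{ss}=\frac{d_s}{1+\mu-U_s(\mu)}.
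$$
By Cauchy–Schwarz, $\langle Y,QY\rangle\ge d_s(1+\mu-U_s(\mu))$. Subtracting $\mu d_s$ gives the first inequality. For the second, use $1-(1+\mu)^{-n}\ge n\mu/(1+n\mu)$ with $n=T-1\ge T/2$. ∎

*Proof of Corollary 3.* For $t\ge16$, put $R=t^{1/4}$ and $\mu=1/t$. Let $Y_i=(1-\log^+\ell_i/\log R)^+$, where $\ell_i$ is the Euclidean distance from $i$ to $s$.

There are $O(n+1)$ edges whose nearer endpoint is at distance in $[n,n+1)$. Across each of them $Y$ changes by at most $1/(\max\{n,1\}\log R)$, and it does not change if $n\ge R$. The left side of Lemma 3 is therefore $O(1/\log R+R^2/t)$, with a constant depending only on $n_0$. Hence $\Delta(t)=O(1/\log(t+2))$, and Theorem 2 applies to (T2). ∎

### C. Proof of Theorem 3 for continuous algorithms

From here on $v\equiv1$, and we drop the station index from $\zeta$ and $k$. We write $x(\xi)$ for the level in state $\xi$, and use $w$ in place of $q$ as the input of $F$. Call $(x,w)$ a *rest pair* if some state $\xi$ has $x(\xi)=x$ and $F(\xi,w)=\xi$.

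**Lemma 4.** *For an algorithm that enforces $\tau^*$ on $\mathcal G$:*

1. *if $(x,x)$ is a rest pair, then $x=0$;*
2. *if $(x,w)$ is a rest pair with $0\le w<\infty$, then $x\ge0$.*

*Proof.* For the first claim, start all stations in the corresponding state. They remain there, so stability forces $x=0$.

For the second, suppose that $x<0$. In the single cell, start the $d$ honest stations in the corresponding state, and let $s$ hold the level $x_s=dw-(d-1)x\ge0$. The honest stations observe $w$ and never move. The selfish station observes $x<0\le\zeta(x_s)$, so it has a constant positive gain. This contradicts deterrence. ∎

*Proof that condition 1 implies condition 3.* Fix $\varepsilon>0$, a network in $\mathcal G$ and a station $s$. We construct states in which all honest stations are at rest while $s$ holds level $\varepsilon$.

Given states $(\xi_j)_{j\ne s}$, put $X_s=\varepsilon$ and $X_j=x(\xi_j)^+\wedge\varepsilon$. Consider the map
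$$
\xi_j\longmapsto F\bigl(\xi_j,\ \max\{x(\xi_j),(PX)_j\}\bigr),\qquad j\ne s .
$$
It is continuous on $\Xi^{V\setminus\{s\}}$ with the product topology. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Take one, and write $x_j=x(\xi_j)$ and $w_j=(PX)_j\in[0,\varepsilon]$.

If $x_j\ge w_j$, then $(x_j,x_j)$ is a rest pair, so $x_j=w_j=0$ by Lemma 4. If $x_j<w_j$, then $(x_j,w_j)$ is a rest pair, so $x_j\ge0$. In both cases $X_j=x_j$, and $(x_j,w_j)$ belongs to
$$
\mathcal R=\{\text{rest pairs with }0\le x\le w\le\varepsilon\}.
$$
The fixed point is therefore at rest under the unmodified dynamics. Deterrence then requires $(PX)_s\ge\zeta(\varepsilon)$.

Fix $\delta\in(0,\varepsilon)$. The set $\mathcal R$ is compact and contains no diagonal point other than the origin. Hence there is $\mu>0$ such that $w-x\ge\mu\varepsilon$ on $\mathcal R\cap\{x\ge\delta\}$. It follows that
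$$
(1+\mu)(x-\delta)\le w-\delta\qquad\text{on all of }\mathcal R.
$$
This $\mu$ does not depend on the network or on $s$.

The bounded function $X-\delta$ thus satisfies $X_j-\delta\le(1+\mu)^{-1}(P(X-\delta))_j$ for $j\ne s$. Iterating this inequality until the walk reaches $s$ gives
$$
\zeta(\varepsilon)\le(PX)_s\le\delta+(\varepsilon-\delta)U_s(\mu).
$$
By (15), $\zeta(\varepsilon)\le\delta+p\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ yields $k=\zeta'(0)\le p$. ∎

### D. Proofs of Theorem 3 for monotone algorithms and of Theorem 4

Fix a monotone algorithm that enforces $\tau^*$ on $\mathcal G$. We show that fast recovery forces a substantial amount of forgiveness, and that deterrence limits this amount.

For $w\ge0$, let $\varphi_\ell(w)$ be the level reached from $\xi^*$ after $\ell$ observations equal to $w$. It is nondecreasing in $w$. It is also nondecreasing in $\ell$, since an initial observation of zero leaves $\xi^*$ unchanged. Put $\varphi=\sup_\ell\varphi_\ell$. Monotonicity gives two comparisons for a station started from $\xi^*$:

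- after at least $\ell$ observations, all at least $w$, its level is at least $\varphi_\ell(w)$;
- after any observations that are all at most $w$, its level is at most $\varphi(w)$.

**Lemma 5.** *Let $\delta>0$. Suppose that, with all stations honest, every level at stage $t$ is at most $\delta/2$ from all initial states. Then there is a continuous $g\ge0$, vanishing outside $[0,\delta]$, such that*
$$
\varphi(x+g(x))\le x\quad(x\ge0),\qquad\int_0^\delta g\ge\frac{\delta^2}{32(t+1)}.
$$

*Proof.* Start all stations in the state reached after $\ell$ observations of $w>0$. They keep a common level, which is also their observation. If $\varphi_\ell(w)\ge w$, this level stays at least $w$ forever, contradicting stability. Hence $0\le\varphi_\ell(w)\le\varphi(w)\le w$, and this also holds at $w=0$.

Now take $w=\delta$. Define $\theta_0^\ell=\delta$ and $\theta_{n+1}^\ell=\varphi_\ell(\theta_n^\ell)$. These numbers are nonincreasing in $n$ and nondecreasing in $\ell$. By induction, the common level at stage $n$ is at least $\theta_{n+1}^\ell$. The limits $\theta_n=\lim_\ell\theta_n^\ell$ therefore satisfy
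$$
\delta=\theta_0\ge\theta_1\ge\dots\ge\theta_{t+1}\ge0,\qquad\theta_{t+1}\le\delta/2 .
$$
If $0\le z<\theta_n$, then $z\le\theta_n^\ell$ for all large $\ell$, and so $\varphi(z)\le\theta_{n+1}$.

On $[\theta_{t+1},\delta]$, let $g(x)$ be half the distance from $x$ to $\{\theta_0,\dots,\theta_{t+1}\}$. Let $g=0$ elsewhere. If $\theta_{n+1}<x<\theta_n$ with $n\le t$, then $x+g(x)<\theta_n$, so $\varphi(x+g(x))\le x$. At all other points $g(x)=0$, and the same inequality holds. Finally, by Cauchy–Schwarz,
$$
\int g=\frac18\sum_{n=0}^t(\theta_n-\theta_{n+1})^2\ge\frac{\delta^2}{32(t+1)}.\qquad∎
$$

**Lemma 6.** *Under the hypothesis of Lemma 5, for every $\varepsilon>\delta$, every network in $\mathcal G$ and every station $s$,*
$$
\Bigl(1-\frac\delta\varepsilon\Bigr)^2\bigl(1-U_s(\mu)\bigr)\le1-k+\frac{k(1+dk)}3\,\varepsilon,
\qquad\mu=\frac{\delta^2}{16(t+1)(\varepsilon-\delta)^2}.\tag{16}
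$$

*Proof.* Call $X\in[0,\varepsilon]^V$ a *barrier* if $(PX)_j\le X_j+g(X_j)$ for all $j\ne s$. Given a barrier, start the honest stations from $\xi^*$ and let $s$ hold level $X_s$. By Lemma 5 and induction on the stage, the level of each $j\ne s$ never exceeds $X_j$. Deterrence therefore implies
$$
(PX)_s\ge\zeta(X_s)\qquad\text{for every barrier }X.\tag{17}
$$

Let $\Gamma(x)=\int_0^xg$, fix $\omega>0$, and define
$$
\mathcal E(X)=\frac1{2d}\sum_{\{i,j\}}(X_i-X_j)^2+\sum_{j\ne s}\Gamma(X_j),\qquad
J(X)=\mathcal E(X)-\int_0^{X_s}\bigl(z-\zeta(z)+\omega\bigr)\,dz .
$$
As a sum of nonnegative continuous terms, $\mathcal E$ is lower semicontinuous on the compact space $[0,\varepsilon]^V$. Hence $J$ has a minimizer $X$, and $J(X)\le J(0)=0$. In particular, $\mathcal E(X)$ is finite.

If $j\ne s$ and $X_j<\varepsilon$, the right derivative of $J$ in $X_j$ is nonnegative:
$$
X_j-(PX)_j+g(X_j)\ge0.
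$$
The same inequality holds trivially if $X_j=\varepsilon$. Thus $X$ is a barrier. If $X_s<\varepsilon$, the right derivative in $X_s$ would give $(PX)_s\le\zeta(X_s)-\omega$, contradicting (17). Hence $X_s=\varepsilon$.

From (3), $|\zeta''|\le k(1+dk)$ on $[0,\infty)$. The inequality $J(X)\le0$ now gives
$$
\mathcal E(X)\le\frac{1-k}2\,\varepsilon^2+\frac{k(1+dk)}6\,\varepsilon^3+\omega\varepsilon.\tag{18}
$$

For a lower bound, let $Y=(X-\delta)^+/(\varepsilon-\delta)$. Then $0\le Y\le1$ and $Y_s=1$. Whenever $Y_j>0$, Lemma 5 gives $\Gamma(X_j)\ge\mu(\varepsilon-\delta)^2/2$, so $Y$ has finite support. By Lemma 3,
$$
\mathcal E(X)\ge\frac{(\varepsilon-\delta)^2}{2d}\Bigl(\sum_{\{i,j\}}(Y_i-Y_j)^2+\mu d\sum_{j\ne s}Y_j^2\Bigr)\ge\frac{(\varepsilon-\delta)^2}2\bigl(1-U_s(\mu)\bigr).
$$
Combining this with (18) and letting $\omega\to0$ proves (16). ∎

*Proof that condition 2 of Theorem 3 implies condition 3.* Fix $0<\delta<\varepsilon$. By stability, the hypothesis of Lemma 5 holds for some $t$. The resulting $\mu$ is the same throughout the family, so (15) and (16) give
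$$
(1-\delta/\varepsilon)^2(1-p)\le1-k+k(1+dk)\varepsilon/3 .
$$
Letting $\delta\to0$ and then $\varepsilon\to0$ yields $k\le p$. This completes the proof of Theorem 3. ∎

*Proof of Theorem 4.* Here $k=1$. Fix $t\ge1$, and let $\delta>0$ be any number for which the hypothesis of Lemma 5 holds. Take $\varepsilon=2\delta$, so that $\mu=1/(16(t+1))\ge1/(32t)$. Lemmas 3 and 6 give
$$
\frac1{512}\,\mathbb E_s\bigl[\min\{T/t,1\}\bigr]\le\frac{1-U_s(\mu)}4\le\frac{2(d+1)}3\,\delta .
$$
Hence $\delta\ge\Delta(t)/(342(d+1))$. The supremum of the levels at stage $t$ is therefore at least $\Delta(t)/(684(d+1))$. For $x\ge0$,
$$
\tau-\tau_{opt}=(1-\tau_{opt})(1-e^{-x})\ge\tfrac12(1-\tau_{opt})(x\wedge1),
$$
which proves the lower bound.

For the upper bound, $\Delta$ is nonincreasing and $t\Delta(t)$ is nondecreasing, so $\Delta$ is continuous. It tends to zero by uniform recurrence, and $\Delta(t)\ge1/t$. Thus $b(t)=K_0(\Delta(t)+1/t)$ is a profile with $K_0\Delta\le b\le2K_0\Delta$. Part 2 of Theorem 2 completes the proof. ∎
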